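# Optimal Learning of Linear Non-Gaussian Polytree Models under Misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider fitting a linear non-Gaussian polytree model to data that need not come from one. Models are compared by the largest difference between their joint cumulants of order at most $K$. We give a polynomial-time algorithm whose output is within a constant factor of the best polytree model, up to a minimax optimal term of order $\sqrt{\log p/n}$ for $n$ observations of $p$ variables. Nothing is assumed about degrees or edge strengths, and any of the errors may be Gaussian. The fitted model also estimates the causal effects of every non-Gaussian variable that has no near duplicate. No method that chooses the skeleton from the covariance matrix attains a constant factor.

## 1 Introduction

Linear non-Gaussian acyclic models (LiNGAMs) describe causal relations by a directed acyclic graph (DAG) that is identifiable from observational data (Shimizu et al., 2006). Learning is particularly tractable when the graph is a polytree. Following Rebane and Pearl (1987), Tramontano, Monod and Drton (2022) find its skeleton with the algorithm of Chow and Liu (1968). They then orient the edges using rank constraints on cumulants. Their consistency results require a true polytree, edge correlations bounded away from zero and one, and a non-Gaussian signal on every edge.

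In applications a polytree is at best an approximation. Tramontano et al. ask for an optimality criterion that remains meaningful in that case, and how their method performs under it. They also ask how to treat models with some Gaussian errors. Their point of comparison is the Chow–Liu++ algorithm of Boix-Adserà, Bresler and Koehler (2021). It fits the low-dimensional marginals of zero-field tree Ising models within a constant factor of the optimum, a criterion studied by Bresler and Karzand (2020).

To our knowledge, no such result is available for polytrees, even Gaussian ones. Guarantees with logarithmic sample size assume a correct model and lower bounds on dependence (Lou et al., 2021; Wang et al., 2024). Efficient learning in Kullback–Leibler divergence has been established for a given skeleton and bounded in-degree, with sample size polynomial in $p$ (Choo et al., 2023; Bhattacharyya et al., 2024). Maximum likelihood over discrete polytrees is NP-hard (Dasgupta, 1999).

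We show that, for any standardized distribution $P$ with bounded moments of order $2K$, one can efficiently compute a polytree model $\hat Q$ with
$$
\|\hat Q-P\|\le C\inf_{Q}\|Q-P\|+C'\sqrt{\log p/n}.
$$
The norm is the largest error in a cumulant of order at most $K$. The infimum is over a class that contains all standardized polytree models with log-concave errors, and the constants do not depend on $p$.

From Chow–Liu++ we take the division into strong and weak edges, and the use of weak edges to damp errors along paths. Polytrees raise three further difficulties. A weak parent that enters a chain of nearly identical variables splits the chain, and this split must be reproduced exactly. The right endpoints for a weak edge depend on the orientation, so the skeleton cannot be fixed first. Finally, the fitted cumulants must come from actual error distributions, without errors accumulating along long paths.

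Section 2 introduces the model and the criterion. Section 3 gives the algorithm for approximate cumulants, and Section 4 derives the statistical and causal guarantees. Section 5 shows that methods which learn the skeleton from covariances fail, and Section 6 lists open questions. Proofs are in Appendix A.

## 2 Linear Non-Gaussian Structural Causal Models

A *polytree* is a DAG on $[p]$ whose skeleton has no cycle. We allow it to be disconnected. Each vertex counts as its own ancestor and descendant. A *trek* is a path with no collider $\to v\leftarrow$. The *head side* of an edge $x\to y$ is the component of $y$ after the edge is deleted. All other vertices form the *tail side*.

### 2.1 Structural Equations

A *polytree model* is the distribution of a vector $X$ with unit variances that satisfies
$$
X_v=\sum_{u\in\mathrm{pa}(v)}\lambda_{uv}X_u+\varepsilon_v,\qquad v\in[p],
$$
for a polytree $G$ and independent centered errors $\varepsilon_v$. We write $\rho(u,v)$ for correlations. The *total effect* $\pi(u,v)$ is the product of the coefficients on the directed path from $u$ to $v$, and is zero if there is no such path.

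Fix $K\ge2$ and $M\ge1$, and let $\kappa_k$ denote the $k$th cumulant of a random variable. Unless stated otherwise, constants and $O(\cdot)$ terms depend only on $K$ and $M$.

**Definition 2.1.** The class $\mathcal P_M$ consists of the polytree models whose errors satisfy
$$
|\kappa_k(\varepsilon_v)|\le M\operatorname{var}(\varepsilon_v),\qquad 3\le k\le K. \tag{2.1}
$$

Error variances are at most one, so (2.1) holds whenever the standardized errors have cumulants bounded by $M$. For a suitable $M=M(K)$ this covers all log-concave errors. Errors may be Gaussian or zero.

### 2.2 Cumulants in Polytree Models

For a tuple $I=(i_1,\dots,i_k)$ with $2\le k\le K$, let $\mathcal C_I=\operatorname{cum}(X_{i_1},\dots,X_{i_k})$. The tuple with $k$ copies of $v$ is written $v^k$. Part (i) below is the simple multi-trek rule (Robeva and Seby, 2021; Tramontano et al., 2022). Part (ii) is a form of the rank-one constraints of Améndola et al. (2023) and Tramontano et al. (2022).

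**Lemma 2.2.** *The following hold in a polytree model.*

*(i) If the entries of $I$ have a common ancestor, they have a lowest one $t$, and $\mathcal C_I=\kappa_k(X_t)\prod_m\pi(t,i_m)$. Otherwise $\mathcal C_I=0$, and some two entries are not joined by a trek.*

*(ii) If $I$ and $J$ are nonempty tuples on the tail side and the head side of $x\to y$, then $\mathcal C_{I,J}=\mathcal C_{I,x^{|J|}}\prod_{j\in J}\rho(x,j)$.*

*(iii) In $\mathcal P_M$, we have $|\mathcal C_I|\le M|\rho(i,j)|$ for any two entries $i,j$ of $I$. If $\rho(u,v)>0$, then $\kappa_k(X_u)-\kappa_k(X_v)=O(1-\rho(u,v))$.*

Give each edge the length $-\log|\lambda_e|$, and let $d$ be the resulting path distance in the skeleton. Then $|\rho(u,v)|=e^{-d(u,v)}$ if $u$ and $v$ are joined by a trek, and $\rho(u,v)=0$ otherwise.

### 2.3 An Optimality Criterion

For distributions, or symmetric arrays of putative cumulants, define
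$$
\|P-Q\|=\max_{2\le|I|\le K}|\mathcal C_I(P)-\mathcal C_I(Q)|,\qquad \mathrm{opt}(P)=\inf_{Q\in\mathcal P_M}\|P-Q\|.
$$
Suppose $P$ is centered, $Q\in\mathcal P_M$ and $\|P-Q\|\le\delta\le1$. Moments are polynomials in cumulants. So the expectations under $P$ and $Q$ of a polynomial of degree at most $K$ differ by $O(\delta)$ times the $\ell_1$-norm of its coefficients. In particular, the criterion controls the mean squared error of polynomial predictors of degree at most $K/2$.

## 3 Learning Non-Gaussian Polytrees from Approximate Moments

The input is a symmetric array $c=(c_I)$. Its second-order part $R$ has unit diagonal and entries in $[-1,1]$. Until Theorem 3.8, we are also given $\delta>0$ such that $\|c-P\|\le\delta$ for some unknown $P\in\mathcal P_M$. The word "true" and the symbols $G,\lambda,\rho,d$ refer to $P$. We assume $\delta\le\delta_0$ for a small constant $\delta_0$.

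### 3.1 Learning the Skeleton up to Link Endpoints

A *$t$-component* is a connected component of the graph of pairs with $|R(i,j)|>t$. The next lemma adapts the structural lemma of Boix-Adserà et al. (2021).

**Lemma 3.1.** *Let $8\delta\le t\le1-8\delta$.*

*(i) Every $t$-component is connected in the true skeleton. True edges within a component have $|\lambda_e|>t-\delta$. Those between components have $|\lambda_e|\le t+\delta$.*

*(ii) Let $U$ be a connected union of $t$-components whose true edges all satisfy $|\lambda_e|(1-t-\delta)>2\delta$. Weight each pair of its components by the largest $|R(i,j)|$ between them. The maximum weight spanning tree is then the true skeleton of $U$ with the components contracted.*

We first treat the $50\delta$-components separately and make them independent in the output. This costs $O(\delta)$, as shown in the proof of Theorem 3.8. We may therefore assume that $G$ is connected and that all $|\lambda_e|>49\delta$.

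Call the $0.9$-components *clusters* and the true edges between them *links*. By Lemma 3.1, we know the tree in which the clusters are arranged, and hence the two sides of each link. Seen from one of its clusters, the opposite side lies *beyond* the link.

Links have $|\lambda_e|\le0.91$, and edges within clusters have $|\lambda_e|>0.89$. Parents are independent, so $\sum_u\lambda_{uv}^2\le1$, and no vertex has two parents in its own cluster. Each cluster is thus a tree directed away from a root. We change the signs of variables to make $R$ positive along a spanning tree of pairs with $|R|>0.9$ in each cluster. Then $\rho=e^{-d}>0$ within clusters.

For a link $e$ between clusters $B$ and $B'$, let $(u,u')\in B\times B'$ maximize $|R|$. Set
$$
w_e=|R(u,u')|,\qquad \hat\lambda_e=\operatorname{sign}(R(u,u'))\,(w_e-\delta).
$$
A vertex $v\in B$ is a *port* of $e$ if $|R(v,u')|\ge w_e-2\delta$. Ports in $B'$ are defined symmetrically.

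The link is *lateral into $B$* if its true head lies in $B$ and is not the root of $B$. In that case, $D_e$ is the set of descendants of the head within $B$.

**Lemma 3.2.** *Let $e$ be a link with true endpoint $z\in B$.*

*(i) $\hat\lambda_e$ has the sign of $\lambda_e$, and $|\lambda_e|-2\delta\le|\hat\lambda_e|\le|\lambda_e|$.*

*(ii) The vertex $z$ is a port. Every port $v\in B$ satisfies $|\lambda_e|(1-\rho(v,z))\le4\delta$.*

*(iii) From $R$ one can decide whether $e$ is lateral into $B$ and, if so, compute $D_e$ exactly.*

The skeleton within a cluster is not identifiable from $c$. We construct a substitute using the layering partition of Chepoi and Dragan (2000).

**Proposition 3.3.** *From $R$ one can compute a spanning tree $T_B$ of each cluster $B$ with the following properties.*

*(i) Each vertex on the $T_B$-path between $i$ and $j$ is within distance $200\delta$ of a vertex on the true path between $i$ and $j$.*

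*(ii) If $e$ is lateral into $B$, then $D_e$ is one side of an edge of $T_B$. The endpoint $h_e\in D_e$ of that edge is within distance $3\delta$ of the true head of $e$.*

*(iii) For any choice of root $r\in B$, one can compute numbers $\mu_v>0$, $v\ne r$, as follows. For an ancestor $w$ of $v$ in $T_B$, let $\mu(w,v)$ be their product over the path from $w$ to $v$, excluding $w$. Then*
$$
\log\mu(w,v)=-d(w,v)+O\big(\delta(1+d(w,v))\big). \tag{3.1}
$$

We set $\mu_r=0$.

### 3.2 Learning Orientations

Let $\Delta=C_0\delta$, where the constant $C_0$ is fixed in Proposition 3.6.

**Definition 3.4.** The direction $B\to B'$ of a link $e$ is *admissible* if $e$ is not lateral into $B$ and some port $x\in B$ satisfies
$$
\Big|c_{I,J}-c_{I,x^{|J|}}\prod_{j\in J}R(x,j)\Big|\le\Delta \tag{3.2}
$$
for all nonempty tuples $I$ on the side of $B$ and $J$ on the side of $B'$ with $|I|+|J|\le K$. We fix one such port as the tail $x_e$ for this direction.

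Let $F$ be a set of links at $B$ whose directions into $B$ are admissible, and suppose it contains every link lateral into $B$. Given $r\in B$, root $T_B$ at $r$ and put $h_e=r$ for the nonlateral $e\in F$. Define
$$
F_v=\{e\in F:h_e=v\},\qquad b_{v,k}=\sum_{e\in F_v}\hat\lambda_e^k\,c_{x_e^k}.
$$

**Definition 3.5.** The set $F$ is *acceptable* if the following hold for some $r\in B$.

- **(A1)** The root $r$ lies outside $D_e$ for each lateral $e\in F$, and is a port of each other $e\in F$.
- **(A2)** $|R(i,j)|\le\delta$ whenever $i$ and $j$ lie beyond different links of $F$.
- **(A3)** Every tuple $I=(i_1,\dots,i_k)$ in $B$, with lowest common ancestor $t$ in $T_B$, satisfies $|c_I-c_{t^k}\prod_mR(t,i_m)|\le\Delta$.
- **(A4)** There are centered variables $\xi_v$ satisfying (2.1) and numbers $y_{v,k}\in(\delta/p)\mathbb Z$ such that, for all $2\le k\le K$ and all $v\in B$ with $T_B$-parent $u$,
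$$
|y_{v,k}-c_{v^k}|\le\Delta,\qquad |y_{v,k}-\mu_v^ky_{u,k}-b_{v,k}-\kappa_k(\xi_v)|\le3\delta/p.
$$
For $v=r$, the term with $u$ is absent.

**Algorithm 1** (FitPolytree$(c,\delta)$).

1. Compute the clusters, links, ports, sets $D_e$ and trees $T_B$.
2. Root the tree of clusters arbitrarily. Visit each cluster $B$ after its children and do the following.
   - Let $F$ be the set of links from children that have been directed into $B$. Let $e$ be the link to the parent cluster, if there is one.
   - If the direction of $e$ into $B$ is admissible and $F\cup\{e\}$ is acceptable, direct $e$ into $B$ and add it to $F$. Otherwise direct $e$ out of $B$.
   - Record a root $r$ and laws for the $\xi_v$ that show $F$ to be acceptable.
3. Form $\hat G$ by directing each $T_B$ away from its recorded root and adding the edges $x_e\to h_e$. With independent $\xi_v$, define
$$
Y_v=\mu_vY_u+\sum_{e\in F_v}\hat\lambda_e\hat X_{x_e}+\xi_v,\qquad \sigma_v^2=\operatorname{var}(Y_v),\qquad \hat X_v=Y_v/\sigma_v. \tag{3.3}
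$$
4. Let $\sigma=\min\{1,\min_v\sigma_v\}$. In the model for $\hat X$, multiply each error by $\sigma$ and restore its variance by adding independent Gaussian noise. Undo the sign changes and return the result.

The algorithm need not find the true orientation. Its analysis has two parts: enough configurations pass the tests, and every configuration that passes is accurate.

**Proposition 3.6.** *For a sufficiently large constant $C_0$, the true direction of every link is admissible. Moreover, every set of links that truly point into $B$ is acceptable, provided it contains the lateral ones. Consequently, Algorithm 1 gives each link an admissible direction and each cluster an acceptable set.*

**Proposition 3.7.** *The output $Q$ of Algorithm 1 belongs to $\mathcal P_M$ and satisfies $\|Q-P\|=O(\delta)$.*

Trying several values of $\delta$ gives our main result.

**Theorem 3.8.** *There is a constant $C=C(K,M)$ with the following property. For every input $c$ and every $\tau\in(0,1)$, one can compute in $O(p^{2K}\log(2/\tau))$ operations a model $\hat Q\in\mathcal P_M$ with*
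$$
\|\hat Q-c\|\le C\,(\mathrm{opt}(c)+\tau).
$$

Since also $\|\hat Q-c\|\ge\mathrm{opt}(c)$, the observed misfit measures how far $c$ is from the whole class $\mathcal P_M$.

## 4 Learning Non-Gaussian Polytrees from Data

Given $n$ i.i.d. observations, we estimate each moment of order at most $K$ by a median of means and convert the moments to cumulants. We set the diagonal of $R$ to one, clip $R$ to $[-1,1]$, and apply Theorem 3.8 with $\tau=\sqrt{\log(p/\alpha)/n}$.

### 4.1 Learning the Cumulants Optimally

**Theorem 4.1.** *Let $P$ be any distribution on $\mathbb R^p$ whose coordinates have mean zero, variance one and $\mathbb E|X_i|^{2K}\le L$. There are constants $C=C(K,M)$ and $C'=C'(K,M,L)$ such that, for $\alpha\in(0,1/2)$ and $n\ge C'\log(p/\alpha)$,*
$$
\|\hat Q-P\|\le C\,\mathrm{opt}(P)+C'\sqrt{\frac{\log(p/\alpha)}{n}}
$$
*with probability at least $1-\alpha$.*

No estimator with values in $\mathcal P_M$ can have error below $\mathrm{opt}(P)$. A standard argument shows that the second term is also necessary.

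**Proposition 4.2.** *Let $p\ge17$ and $n\ge\log p$. For every estimator there is a $P\in\mathcal P_M$ under which its error is at least $\frac14\sqrt{\log(p-1)/n}$ with probability at least $1/2$.*

### 4.2 Learning Causal Effects

Let $K\ge3$. For a model $P^*\in\mathcal P_M$, define
$$
\nu_i=\min\Big\{1,\max_{3\le k\le K}|\kappa_k(X_i)|\Big\},\qquad g_i=1-\max_{j\ne i}|\rho(i,j)|.
$$
These measure how far $X_i$ is from being Gaussian and from having a duplicate. Both matter, because neither a Gaussian pair nor a pair of duplicates can be oriented.

**Theorem 4.3.** *For all $P^*,Q\in\mathcal P_M$ and all $i\ne j$,*
$$
g_i\nu_i\,|\pi_Q(i,j)-\pi_{P^*}(i,j)|\le C\|Q-P^*\|.
$$
*Hence, on the event in Theorem 4.1, for every $P^*\in\mathcal P_M$ and every $i$ with $g_i\nu_i>0$,*
$$
\max_j|\pi_{\hat Q}(i,j)-\pi_{P^*}(i,j)|\le\frac{C\|P-P^*\|+C'\sqrt{\log(p/\alpha)/n}}{g_i\nu_i}.
$$

The denominator concerns only the variable intervened upon. Other variables may be Gaussian or nearly deterministic. The error $\varepsilon_i$ may itself be Gaussian if $X_i$ inherits a nonzero higher cumulant from its ancestors.

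**Computational Complexity.** Checking (3.2) and (A1)–(A3) takes $O(p^{K+2})$ operations in total. Condition (A4) is solved by dynamic programming on $T_B$, with $O(p^{K-1})$ states $y_v$ at each vertex. Any law with $K$ finite moments shares them with a law on at most $K+1$ points (Richter, 1957). Each transition therefore asks for a solution to a system of polynomial inequalities whose size depends only on $K$, which we count as one operation. Trying all roots costs $O(p^{2K})$ operations, quadratic in the size of $c$, and this dominates the other steps.

## 5 Limits of Learning the Skeleton First

The first example adapts the counterexample of Boix-Adserà et al. (2021). It applies to every method that orients the Chow–Liu tree, including the three algorithms of Tramontano et al. (2022).

**Example 5.1.** Let $\delta<0.01$. Take a chain $Y_1\to\dots\to Y_m$ in $\mathcal P_M$ with all coefficients equal to $e^{-2/(m-1)}>1-\delta$. For independent standard Gaussians $U$ and $V$, observe
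$$
A_t=\sqrt{1-\delta}\,Y_t+\sqrt\delta\,U,\qquad B_t=\sqrt{1-\delta}\,Y_t+\sqrt\delta\,V.
$$
The model $A_t=B_t=Y_t$ shows that $\mathrm{opt}=O(\delta)$. The Chow–Liu tree consists of the two chains and one edge $\{A_s,B_s\}$. Choose $t$ with $|t-s|\ge(m-1)/2$. Every polytree model on this skeleton has $|\rho(A_t,B_t)|\le|\rho(A_t,A_s)|$. The actual correlations are $1-\delta$ and at most $e^{-1}+\delta$. The error therefore exceeds $0.3$, however small $\delta$ is.

Substituting Chow–Liu++ for Chow–Liu does not give a constant factor either.

**Theorem 5.2.** *Let $K\ge3$. There is $a>0$ such that, for all small $\delta$, there are two distributions on $\mathbb R^3$ with the following properties. They have the same covariance matrix, and each has $\mathrm{opt}=O(\delta)$. For every undirected tree $T$, one of them is at distance at least $a\sqrt\delta$ from every model in $\mathcal P_M$ whose skeleton is contained in $T$.*

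Under misspecification, higher cumulants are thus needed for the skeleton as well as for the orientation.

## 6 Conclusion

We showed that a linear polytree model can be fitted within a constant factor of the optimum, in polynomial time and at the optimal statistical rate. The guarantee needs no bounds on degrees or edge strengths and allows Gaussian errors. Our results are theoretical: the constants are not optimized, and we report no experiments. Three questions remain.

*Can the running time be made nearly quadratic in $p$?* This would require replacing the tests on all tuples by tests on pairs, and a faster solution of (A4).

*Can cumulants be replaced by marginal distributions?* Our criterion involves a fixed number of moments. A constant-factor result in a local Wasserstein distance would be stronger.

*What happens with hidden variables?* Lemma 3.1 relies on every vertex of a trek being observed.

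## A Lemmas and Proofs

### A.1 Section 2

**Proof of Lemma 2.2.** (i) We have $X_i=\sum_w\pi(w,i)\varepsilon_w$, so $\mathcal C_I=\sum_w\kappa_k(\varepsilon_w)\prod_m\pi(w,i_m)$. The ancestors of a vertex form a subtree directed toward it. A nonempty intersection of such subtrees has a unique sink $t$ and equals the set of ancestors of $t$. On this set $\pi(w,i_m)=\pi(w,t)\pi(t,i_m)$, which gives the formula. If the intersection is empty, two of the subtrees are disjoint, by the Helly property of subtrees.

(ii) For $j$ on the head side, $\rho(x,j)=\pi(x,j)$, and $X_j-\pi(x,j)X_x$ depends only on errors on that side. Variables on the tail side are independent of those errors. Now use multilinearity.

(iii) Any combination of errors with coefficients in $[-1,1]$ satisfies (2.1). Hence $|\kappa_k(X_t)|\le M$. The first claim follows from (i), since $|\pi(t,i)\pi(t,j)|\le|\rho(i,j)|$.

For the second, let $t$ be the lowest common ancestor of $u$ and $v$. The variable $X_u-\pi(t,u)X_t$ is such a combination and is independent of $X_t$. So
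$$
|\kappa_k(X_u)-\pi(t,u)^k\kappa_k(X_t)|\le M(1-\pi(t,u)^2),
$$
and likewise for $v$. The numbers $\pi(t,u)$ and $\pi(t,v)$ have the same sign and absolute values in $[\rho(u,v),1]$. The claim follows. ∎

### A.2 Section 3

**Proof of Lemma 3.1.** (i) If $|R(i,j)|>t$, then $i$ and $j$ are joined by a trek with $|\rho(i,j)|>t-\delta$. Every edge on it has $|\lambda_e|>t-\delta$. Every vertex $v$ on it satisfies
$$
\max\{|\rho(i,v)|,|\rho(v,j)|\}>\sqrt{t-\delta}\ge t+\delta,
$$
where we used $t(1-t)\ge4\delta$. So the trek stays in the component of $i$ and $j$. These treks connect the component, and therefore include all its true edges. An edge between components has $|R|\le t$, which gives the last claim.

(ii) The true path between two nonadjacent components contains at least two edges between components. If $e$ is any one of them, the weight of the pair is at most $|\lambda_e|(t+\delta)+\delta<|\lambda_e|-\delta$. The pair joined by $e$ has weight at least $|\lambda_e|-\delta$. Thus each pair outside the contracted skeleton is strictly the lightest on the cycle it closes. ∎

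**Proof of Lemma 3.2.** (i) Every correlation between $B$ and $B'$ is $\lambda_e$ times a number in $[0,1]$, and the true endpoints attain $\lambda_e$. Hence $\big|w_e-|\lambda_e|\big|\le\delta$. The sign is correct because $w_e>48\delta$.

(ii) The path from $u$ to $u'$ is a trek through $z$. So $|\rho(z,u')|\ge|\rho(u,u')|\ge w_e-\delta$, and $z$ is a port. For any port $v$,
$$
|\lambda_e|\rho(v,z)\ge|\rho(v,u')|\ge w_e-3\delta\ge|\lambda_e|-4\delta.
$$

(iii) Let $D=D_e$ if $e$ is lateral into $B$, and $D=B$ otherwise. Then $\rho(u',v)=\rho(u',z)\rho(z,v)$ for $v\in D$, and $\rho(u',v)=0$ for $v\in B\setminus D$.

Consider the graph of pairs in $B$ with $R>0.88$. It contains the true edges, and its pairs have $\rho>0.87$. Call its pair $\{v,w\}$ *broken* if $|R(u',v)|\le\delta$ and $|R(u',w)|\ge5\delta$.

No pair in $B\setminus D$ is broken. For a pair in $D$, the triangle inequality for $d$ shows that $|R(u',v)|\le\delta$ implies $|R(u',w)|\le2\delta/0.87+\delta<5\delta$. So no pair in $D$ is broken either.

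If $v\notin D$ and $w\in D$, then $z$ lies between them, and $|R(u',w)|\ge0.87\cdot47\delta-\delta>5\delta$. Such a pair is broken.

Thus broken pairs exist exactly when $e$ is lateral into $B$. Deleting them leaves the components $D$ and $B\setminus D$, and $D$ contains the endpoints with $|R(u',\cdot)|\ge5\delta$. ∎

**Proof of Proposition 3.3.** *Blocks.* In the true tree on $B$, delete the edges between different $(1-10\delta)$-components and the edges into heads of lateral links. Call the resulting subtrees *blocks*. The bipartition of $B$ induced by each deleted edge is known, by Lemmas 3.1(ii) and 3.2(iii). These bipartitions determine the blocks. They also determine adjacency, since two blocks are adjacent exactly when a single bipartition separates them.

*Bags.* For a block $A$, let $\Gamma$ be the graph of pairs in $A$ with $R>1-12\delta$. It contains the true edges of $A$ and all pairs with $d\le10\delta$. Each of its pairs has $d\le14\delta$.

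Vertices with $d\le28\delta$ are at most six steps apart in $\Gamma$. Indeed, along a true path, jumping to the last vertex within $10\delta$ and then taking one more edge advances by more than $10\delta$.

Fix $o\in A$, and let $L_s$ be the set of vertices $s$ steps from $o$ in $\Gamma$. A *bag* is a nonempty intersection of $L_s$ with a component of the subgraph induced by $\bigcup_{s'\ge s}L_{s'}$. For $s\ge1$, the neighbors of a bag in $L_{s-1}$ lie in a single bag, its parent. So the bags form a tree, and each edge of $\Gamma$ lies within a bag or joins a bag to its parent.

We claim that bags have diameter at most $196\delta$. Let $i\ne j$ belong to a bag in $L_s$, and let $m$ be the median of $o,i,j$ in the true tree. Every $\Gamma$-path between two of $o,i,j$ has a step whose true path contains $m$, and hence a vertex within $14\delta$ of $m$. Take such a vertex $w$ on a path from $i$ to $j$ in layers at least $s$. Take another, $w'$, on a shortest path from $o$ to $i$.

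Since $d(w,w')\le28\delta$, the layer of $w'$ is at least $s-6$. Therefore $d(i,m)\le6\cdot14\delta+14\delta=98\delta$. The same holds for $j$, proving the claim.

*The tree.* Choose a representative in each bag. Join it to the other members of the bag and to the representative of the parent bag. The true path between $i,j\in A$ is a path in $\Gamma$, so it meets every bag that the new path meets. This proves (i) within $A$, with $196\delta$.

Join adjacent blocks by a pair $(a,a')$ that maximizes $R$ between them. If their true edge is $\{z,z'\}$, then $\rho(a,a')\ge\rho(z,z')-2\delta$. Hence $d(a,z)+d(a',z')\le3\delta$. This defines $T_B$ and proves (ii).

A $T_B$-path visits the same blocks as the true path. It enters and leaves each block within $3\delta$ of where the true path does. This proves (i). Note also that neighbors in $T_B$ have $d\le-\log0.89+O(\delta)\le0.2$.

*The coefficients.* Mark the root and proceed downward. For $v$ with parent $u$, let $a$ be its nearest marked strict ancestor. Set
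$$
\mu_v=R(a,v)/R(a,u),
$$
and mark $v$ if $R(a,v)<1/2$. Then $R(a,u)\ge1/2$, and so $R(a,v)\ge1/3$. Both entries therefore satisfy $\log R=-d+O(\delta)$.

Cut the path from $w$ to $v$ at its marked interior vertices, obtaining $q$ pieces. On a piece from $x$ to $y$, the product telescopes to $R(a,y)/R(a,x)$, where $a$ is an ancestor of $x$. By (i), $d$ is additive up to $400\delta$ at any vertex of a $T_B$-path. So the logarithm of this ratio is $-d(x,y)+O(\delta)$, and the distances $d(x,y)$ sum to $d(w,v)+O(q\delta)$.

Every piece except the first and last joins consecutive marked vertices and has $d(x,y)>0.6$. Thus $0.6(q-2)\le d(w,v)+O(q\delta)$, which gives $q=O(1+d(w,v))$ and (3.1). ∎

**Proof of Proposition 3.6.** The $O(\cdot)$ terms in this proof do not depend on $C_0$. We choose $C_0$ to exceed their constants.

The true tail of a link is a port, and it satisfies (3.2) by Lemma 2.2(ii). So true directions are admissible.

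Let $F$ be as in the statement, and take $r$ to be the true root of $B$. Condition (A1) follows from Lemma 3.2(ii). A path through two links that point into $B$ contains a collider, which gives (A2).

*Comparing the trees.* For $v\in B$, let $\phi(v)$ be the true lowest common ancestor of all $T_B$-descendants of $v$. Then $\phi(r)=r$. If $u$ is the $T_B$-parent of $v$, then $\phi(u)$ is a true ancestor of $\phi(v)$.

For a $T_B$-descendant $j$ of $v$, Proposition 3.3(i) puts $v$ within $200\delta$ of the true path from $r$ to $j$. A closest vertex of that path is the true lowest common ancestor of $v$ and $j$. The highest of these ancestors, as $j$ varies, is $\phi(v)$. Hence
$$
d(v,\phi(v))\le200\delta. \tag{A.1}
$$

*Condition (A3).* Let $t$ and $t^*$ be the lowest common ancestors of $I$ in $T_B$ and in $G$. The vertex $t$ lies on the $T_B$-path between two entries of $I$, possibly equal. So it is within $200\delta$ of a true descendant $w$ of $t^*$. Also, $t^*$ lies on the true directed path from $\phi(t)$ to $w$. By (A.1), $d(t,t^*)=O(\delta)$. Now Lemma 2.2(i) and (iii) give (A3).

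*Condition (A4).* Set $\mu_r^*=0$, and $\mu_v^*=\rho(\phi(u),\phi(v))$ for $v\ne r$. Let
$$
N_v=X_{\phi(v)}-\mu_v^*X_{\phi(u)},\qquad s_v=\operatorname{var}(N_v)=1-(\mu_v^*)^2,
$$
with $N_r=X_r$. The variable $N_v$ is independent of $X_{\phi(u)}$ and has $|\kappa_k(N_v)|\le Ms_v$. With $\mu^*(w,v)=\rho(\phi(w),\phi(v))$, it follows that
$$
\kappa_k(X_{\phi(v)})=\sum_w\mu^*(w,v)^k\kappa_k(N_w). \tag{A.2}
$$
Here and below, $w$ runs over the $T_B$-ancestors of $v$.

Let $e\in F_v$ have true tail $z_e$. Its true head is $\phi(v)$. This is clear for $v=r$. Otherwise the $T_B$-descendants of $v$ form $D_e$, so $\phi(v)$ is the head of $e$. In that case $\phi(u)\ne\phi(v)$, because $u\notin D_e$. In both cases,
$$
N_v=N_v'+\sum_{e\in F_v}\lambda_eX_{z_e}
$$
with independent summands, and $N_v'$ satisfies (2.1).

Let $\xi_v$ be $N_v'$ plus an independent centered Gaussian of variance $\sum_{e\in F_v}(\lambda_e^2-\hat\lambda_e^2)\ge0$. Then $\xi_v$ satisfies (2.1), and $b_{v,2}+\kappa_2(\xi_v)=\kappa_2(N_v)$.

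For $k\ge3$, Lemmas 2.2(iii) and 3.2(ii) give $c_{x_e^k}=\kappa_k(X_{z_e})+O(\delta/|\lambda_e|)$. Together with Lemma 3.2(i), this yields
$$
b_{v,k}+\kappa_k(\xi_v)-\kappa_k(N_v)=O\Big(\delta\sum_{e\in F_v}|\lambda_e|^{k-1}\Big)=O(\delta s_v). \tag{A.3}
$$

Define
$$
y^\circ_{v,k}=\sum_w\mu(w,v)^k\big(b_{w,k}+\kappa_k(\xi_w)\big).
$$
These numbers satisfy the recursion in (A4) exactly. Write $\mu^*(w,v)=e^{-D}$. By (3.1) and (A.1), $\log\mu(w,v)=-D+O(\delta(1+D))$. Since $k\ge2$ and $\delta$ is small,
$$
\mu(w,v)^k-\mu^*(w,v)^k=O\big(\delta(1+D)e^{-3D/2}\big)=O\big(\delta\mu^*(w,v)\big).
$$
By telescoping,
$$
\sum_ws_w\mu^*(w,v)\le2\sum_w(1-\mu_w^*)\mu^*(w,v)=2.
$$
Combining these bounds with (A.2) and (A.3) gives $y^\circ_{v,k}=\kappa_k(X_{\phi(v)})+O(\delta)$. This is $c_{v^k}+O(\delta)$ by (A.1) and Lemma 2.2(iii). Since $\mu_v^k\le2$ by (3.1), rounding $y^\circ$ to the grid gives (A4).

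*The sweep.* We show by induction that every link directed toward a parent cluster has its true direction. When $B$ is visited, $F$ then consists of links that truly point into $B$. It includes each child link lateral into $B$, because the opposite direction of such a link is inadmissible.

If the parent link $e$ truly points into $B$, then $F\cup\{e\}$ is acceptable and $e$ is directed into $B$. So whenever the algorithm directs $e$ out of $B$, that is its true direction, which completes the induction. In that case, and when there is no parent link, $F$ contains all links lateral into $B$ and is acceptable. In the remaining case, admissibility and acceptability were checked directly. ∎

**Proof of Proposition 3.7.** Let $Q_0$ be the law of $\hat X$ in (3.3), and let $\hat\pi$ denote its total effects. The graph $\hat G$ is a polytree, and each link separates the same two vertex sets in $\hat G$ as in $G$. For every link, the identity tested in (3.2) holds for $P$ up to $O(\delta)$.

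*Step 1: single variables.* Comparing (3.3) with (A4) gives
$$
\kappa_k(Y_v)-y_{v,k}=\sum_w\mu(w,v)^k\Big[\sum_{e\in F_w}\hat\lambda_e^k\big(\kappa_k(\hat X_{x_e})-c_{x_e^k}\big)+O(\delta/p)\Big].
$$
By (3.1), $\mu(w,v)\le1+O(\delta)$. For $k=2$ the inner sum vanishes. So $\sigma_v=1+O(\delta)$, and the recursion (3.3) is well defined.

The variables $\hat X_{x_e}$ entering one cluster are independent of each other and of its errors. Hence $\sum_w\sum_{e\in F_w}\mu(w,v)^2\hat\lambda_e^2\le\sigma_v^2$. Since $|\hat\lambda_e|\le0.91$, for $k\ge3$ and small $\delta$ we obtain
$$
\sum_w\sum_{e\in F_w}|\mu(w,v)\hat\lambda_e|^k\le0.95.
$$
Thus $E=\max_{v,k}|\kappa_k(\hat X_v)-c_{v^k}|$ satisfies $E\le0.96E+O(\delta)$, and $E=O(\delta)$.

*Step 2: directed paths.* We claim that
$$
\hat\pi(w,j)=\rho(w,j)+O(\delta)\quad\text{whenever $w$ is an ancestor of $j$ in $\hat G$.} \tag{A.4}
$$
Within a cluster, $\hat\pi(w,j)=\mu(w,j)\sigma_w/\sigma_j$, and the claim follows from (3.1).

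Let a link $e$ be directed from $B$ to $B'$ in $\hat G$, with true endpoints $z\in B$ and $z'\in B'$. Let $v\in B'$ be a $\hat G$-descendant of $h_e$. The true path from $x_e$ to $v$ is a trek, whichever way $e$ truly points. A collider at $z$ would make $e$ lateral into $B$, contrary to admissibility. A collider at $z'$ would make $e$ lateral into $B'$ with $v\notin D_e$, contrary to (A1) and Proposition 3.3(ii).

Both $|\lambda_e|(1-\rho(x_e,z))$ and $|\lambda_e|(1-\rho(h_e,z'))$ are at most $4\delta$, by Lemma 3.2(ii) and Proposition 3.3(ii). The triangle inequality for $d$ gives $|\rho(z',v)-\rho(h_e,v)|\le1-\rho(h_e,z')$. Therefore
$$
\rho(x_e,v)=\rho(x_e,z)\lambda_e\rho(z',v)=\lambda_e\rho(h_e,v)+O(\delta)=\hat\pi(x_e,v)+O(\delta). \tag{A.5}
$$

Let $E'$ be the maximum of $|\hat\pi(x_e,j)-\rho(x_e,j)|$ over links $e$ and $\hat G$-descendants $j$ of $h_e$. If $j\notin B'$, let $f$ be the next link on the directed path to $j$. By (3.2),
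$$
\rho(x_e,j)=\rho(x_e,x_f)\rho(x_f,j)+O(\delta).
$$
The same factorization holds exactly for $\hat\pi$. Using (A.5) with $v=x_f$ and $|\rho(x_e,x_f)|\le0.91$, we get $E'\le0.91E'+O(\delta)$. So $E'=O(\delta)$. One more use of (3.2), at the first link after $w$, proves (A.4).

*Step 3: tuples with a common ancestor in $\hat G$.* Let the lowest common ancestor of $I$ lie in $B$. Entries outside $B$ lie beyond links directed out of $B$, and no such link has all entries beyond it.

For each such link $f$, replace the entries $j$ beyond it by $x_f$. Under $Q_0$, this extracts the factors $\hat\pi(x_f,j)$ exactly, by Lemma 2.2(ii). Under $P$, it extracts the factors $\rho(x_f,j)$ with error $O(\delta)$, by (3.2). The factors agree up to $O(\delta)$ by (A.4), and there are at most $K$ of them.

It therefore suffices to treat tuples in $B$. For these, Lemma 2.2(i), Step 1, (A.4) and (A3) give $\mathcal C_I(Q_0)=c_I+O(\delta)$.

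*Step 4: all other tuples.* Here $\mathcal C_I(Q_0)=0$, and some entries $i,j$ are not joined by a trek in $\hat G$. By Lemma 2.2(iii), it suffices to show that $\rho(i,j)=O(\delta)$.

Their path in $\hat G$ has a collider $v$ in some cluster $B$. At least one of the two edges at $v$ is a link $e\in F_v$. Say that $i$ lies beyond $e$. If $j$ lies beyond another link of $F$, we are done by (A2).

Otherwise, either $j\in B$, or $j$ lies beyond a link $f$ directed out of $B$. Put $j'=j$ or $j'=x_f$ accordingly. The second edge at the collider must be the edge of $T_B$ into $v$. Thus $v$ is not the root, $e$ is lateral into $B$, and $j'\notin D_e$. The true path from $i$ to $j'$ then has a collider, so $\rho(i,j')=0$. When $j'=x_f$, (3.2) gives $\rho(i,j)=O(\delta)$.

*Step 5: membership in $\mathcal P_M$.* We have shown that $\|Q_0-P\|=O(\delta)$. The errors $\xi_v/\sigma_v$ of $Q_0$ satisfy (2.1) with $M\sigma^{2-k}$ in place of $M$. The last step of the algorithm preserves covariances and multiplies all cumulants of order $k\ge3$ by $\sigma^k=1-O(\delta)$. Hence $Q\in\mathcal P_M$ and $\|Q-Q_0\|=O(\delta)$. ∎

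**Proof of Theorem 3.8.** We first justify the reduction in Section 3.1. A $50\delta$-component $W$ is connected in the true skeleton. Its outside parents are therefore independent of one another and of the errors in $W$, and each has just one child in $W$. Absorbing them into the errors shows that $X_W$ follows a model in $\mathcal P_M$. A tuple that meets two components has $|\mathcal C_I(P)|\le51M\delta$ by Lemma 2.2(iii). So the product of the separate fits has error $O(\delta)$, by Propositions 3.6 and 3.7.

Now run the algorithm for $\delta=\delta_0,\delta_0/2,\dots$, down to the first value below $\tau$. Discard any run in which a step cannot be carried out. Every completed run returns a member of $\mathcal P_M$, because the last step of the algorithm enforces (2.1). Add $N(0,I)$ to the candidates and return the one closest to $c$. The distances are computed from Lemma 2.2(i).

If $\mathrm{opt}(c)+\tau\le\delta_0$, some run has $\mathrm{opt}(c)+\tau\le\delta<2(\mathrm{opt}(c)+\tau)$. That run has error $O(\delta)$. Otherwise, $N(0,I)$ has error at most $\mathrm{opt}(c)+M\le(1+M/\delta_0)(\mathrm{opt}(c)+\tau)$. The operation count is given in Section 4. ∎

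### A.3 Section 4

**Proof of Theorem 4.1.** For a variable of variance $s^2$ and $\beta\le1/2$, the median of $\lceil8\log(1/\beta)\rceil$ block means has error $O(s\sqrt{\log(1/\beta)/n})$ with probability at least $1-\beta$ (Lugosi and Mendelson, 2019).

By Hölder's inequality, each monomial of degree at most $K$ has variance at most $L$. Take $\beta=\alpha/(Kp^K)$ and apply a union bound. Cumulants are Lipschitz functions of moments on bounded sets, so $\|c-P\|\le C'\tau$ with probability at least $1-\alpha$. Resetting the diagonal and clipping $R$ do not increase this distance. Now apply Theorem 3.8, using $\mathrm{opt}(c)\le\mathrm{opt}(P)+\|c-P\|$. ∎

**Proof of Proposition 4.2.** For $j=2,\dots,p$, let $P_j$ be the Gaussian model with the single edge $1\to j$. Give it the coefficient $\beta$, where $\beta^2=\log(p-1)/(4n)\le1/4$. These models are at mutual distance $\beta$. Their Kullback–Leibler divergence from $N(0,I)$ is $-\frac12\log(1-\beta^2)\le\beta^2$. By Fano's inequality, any rule misidentifies a uniformly chosen $j$ with probability at least
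$$
1-\frac{n\beta^2+\log2}{\log(p-1)}\ge\frac12.
$$
An estimate with error below $\beta/2$ would identify $j$. ∎

**Proof of Theorem 4.3.** Let $\delta=\|Q-P^*\|$. Correlations and cumulants below are those of $P^*$, so an identity from either model holds for them up to $O(\delta)$.

If $i$ is an ancestor of $j$ in both models or in neither, the effects differ by at most $\delta$. Otherwise, call the model in which it is an ancestor the first model. We must show that $g_i\nu_i\rho(i,j)=O(\delta)$.

This is clear if the second model has no trek between $i$ and $j$. If it has one, that trek passes through a parent $t$ of $i$, possibly $t=j$. With $a=\rho(t,i)$ and $b=\rho(t,j)$, we have $\rho(i,j)=ab+O(\delta)$ and $1-|a|\ge g_i$.

Let $i\to y$ begin the directed path to $j$ in the first model. There are three possible positions for $t$ in that model.

If $t$ is on the tail side of $i\to y$, Lemma 2.2(ii) gives $b=a\rho(i,j)+O(\delta)=a^2b+O(\delta)$. Hence $g_ib=O(\delta)$.

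If $t$ is on the head side but is not a descendant of $i$, then no trek joins $i$ and $t$. Hence $a=O(\delta)$.

If $t$ is a descendant of $i$, compute $\mathcal C_{i^{k-1},t}$ and $\mathcal C_{i,t^{k-1}}$ in both models. This gives
$$
\kappa_k(X_i)a=\kappa_k(X_t)a^{k-1}+O(\delta),\qquad \kappa_k(X_i)a^{k-1}=\kappa_k(X_t)a+O(\delta).
$$
Thus $\kappa_k(X_i)\,a\,(1-a^{2k-4})=O(\delta)$ for $3\le k\le K$, and so $g_i\nu_ia=O(\delta)$.

Each case gives the first claim. The second follows from Theorem 4.1 and the triangle inequality. ∎

### A.4 Section 5

**Proof of Theorem 5.2.** Let $\beta=\sqrt\delta$. Let $P_1$ be the model $1\to2\to3$ with coefficients $\beta$ and $1-\beta$. Its errors are multiples of a fixed standardized gamma variable, with shape large enough that $P_1\in\mathcal P_M$. Obtain $P_2$ by exchanging the labels 2 and 3.

The covariance matrices $\Sigma_1$ and $\Sigma_2$ differ by $\sqrt2\,\delta$ in operator norm. Put $\Sigma_0=(1-2\delta)\Sigma_1+2\delta I$. Then $\Sigma_0-(1-2\delta)\Sigma_m$ is positive semidefinite for $m=1,2$. Let $P_m'$ be the law of $\sqrt{1-2\delta}\,X+Z$, where $X\sim P_m$ and $Z$ is an independent centered Gaussian vector with that covariance. Both $P_1'$ and $P_2'$ have covariance $\Sigma_0$, and $\|P_m'-P_m\|=O(\delta)$.

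In $P_1$, the quantities $\nu_1$, $\nu_2$ and $g_1$ are bounded below by a positive constant, and $g_2=\beta$. Suppose $Q\in\mathcal P_M$ has $\|Q-P_1'\|<a\beta$. Theorem 4.3 gives
$$
\pi_Q(1,2)=\beta+O((a+\beta)\beta),\qquad \pi_Q(2,3)=1-\beta+O(a+\beta).
$$
For small $a$ and $\delta$, both effects are nonzero. On three vertices this forces the edges $1\to2\to3$. Likewise, a model within $a\beta$ of $P_2'$ has the edges $1\to3\to2$. No tree contains both skeletons. ∎
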